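# FAIR DIVISION OF DIVISIBLE AND INDIVISIBLE ITEMS FROM ONE KNAPSACK TABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two participants share divisible and indivisible items. Their valuations are additive, with positive integer values and the same total H. A short proof is given of the two main results of Rubchinsky for this model: the existence criteria for proportional and equitable divisions, and the pseudo-polynomial construction of profitably, uniformly and equitably fair divisions. Both follow from one transfer argument. Each of the three kinds of division, when it exists, is read from the same knapsack table. An example shows that a uniformly fair division may be absent even though proportional divisions exist. The original algorithm misses this case, so a test for it is added. For N items the whole computation takes O(NH) arithmetic operations.

## 1. Introduction

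When all items can be split, the adjusted-winner procedure of Brams and Taylor [1] gives two participants a division that is proportional, equitable and efficient. When some items must stay whole, these three demands may conflict.

### 1.1. An example

**Example 1.** Item 1 is divisible, while items 2 and 3 are not.

Table 1

| Item | A | B |
|---|---|---|
| 1 | 3 | 6 |
| 2 | 5 | 3 |
| 3 | 2 | 1 |
| Total | 10 | 10 |

The best division with equal gains gives A item 2 and 2/9 of item 1, so that each participant gains 17/3. If A takes items 2 and 3 instead, the gains are 7 and 6. Both participants therefore lose by insisting on equality.

### 1.2. Earlier work

Rubchinsky [2] introduced three weaker notions of fairness for such problems and gave an algorithm for them (his Section 4). He also characterized the problems that have proportional or equitable divisions (his Statements 14 and 15). See also [3]; all numbering and comments below refer to the arXiv text [2]. Later work on mixed goods is surveyed in [4].

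The argument in [2] describes the polygon of gains from the divisible items and shifts it by the Pareto-optimal gains from the indivisible ones. Dominance is then checked against every shifted boundary. Equitable divisions require a further knapsack computation for each divisible item, and the parts are assembled in thirteen steps. The existence criteria have a separate geometric proof.

Several ingredients used below are known. Passing goods from the richer participant to the poorer is the adjustment phase of [1]; it is also used with sale revenue in [5]. The greedy rule and the knapsack recursion are classical [6, 7]. The sums aᵢ + bᵢ and the use of complementary divisions come from [2].

### 1.3. Informal statement of the approach

The simplification is that *only divisions whose two gains differ by an integer need be considered*. This holds both for finding optimal divisions and for checking their efficiency. There are only 2H + 1 possible integer differences, and for each attainable one a single division is best for both participants. One knapsack recursion lists these divisions. No polygons or broken lines are needed, and the three notions of fairness share one construction.

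## 2. Basic notions and statements

### 2.1. Divisions and their properties

There are N items, of which 1, …, L are divisible and the rest indivisible (0 ≤ L ≤ N). Participants A and B assign them positive integer values aᵢ and bᵢ, with Σaᵢ = Σbᵢ = H. A *division* is a vector z ∈ [0,1]ᴸ × {0,1}ᴺ⁻ᴸ listing the shares of A; participant B receives the rest. Its *gains* are

$$G(z)=(G_A(z),G_B(z))=(a\cdot z,\;H-b\cdot z),$$

and its *gap* is |G_A − G_B|. Pairs are compared coordinatewise.

A division y *dominates* z if G(y) ≥ G(z) and G(y) ≠ G(z). A division is *efficient* if none dominates it, *proportional* if both gains are at least H/2, and *equitable* if its gap is 0. For each z there is an efficient y with G(y) ≥ G(z): maximize G_A + G_B over the compact set of divisions with gains at least G(z).

Following [2], a division is called

- ***profitably fair*** if it is proportional and efficient and maximizes min{G_A, G_B} over all divisions;
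- ***uniformly fair*** if it is proportional and efficient and has the least gap among such divisions;
- ***equitably fair*** if it is proportional and equitable and has the largest common gain among such divisions.

### 2.2. The theorem

Put cᵢ = aᵢ + bᵢ and S = c₁ + … + c_L. The letter σ denotes the indicator vector of a set of indivisible items.

**Theorem.** *In the model of Section 2.1 the following hold.*

*(a) An equitable division exists if and only if some σ satisfies*

$$H-S\le c\cdot\sigma\le H. \tag{1}$$

*A proportional division exists if and only if some σ satisfies (1) or one of*

$$a\cdot\sigma\ge H/2\ge b\cdot\sigma, \tag{2}$$

$$b\cdot\sigma\ge H/2\ge a\cdot\sigma. \tag{3}$$

*(b) For each of the three kinds of fairness, O(NH) arithmetic operations suffice either to find a division of that kind that splits at most one item, or to establish that no division of that kind exists.*

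Conditions (1), (2), (3) are systems (44), (43), (42) of [2]. Part (b) corrects [2] in two respects. First, the algorithm there can return a division as uniformly fair when none exists (Section 5). Second, Statement 9 of [2] says that *every* division of the three kinds splits at most one item. This fails when two identical divisible items are both halved, so the property is asserted for the divisions constructed.

### 2.3. Weight and transfer

Call c·z the *weight* of z. It lies in [0, 2H], and

$$G_A(z)-G_B(z)=c\cdot z-H. \tag{4}$$

Hence the equitable divisions are those of weight H. Also, among divisions of a given weight, one that is best for A is best for B.

**Statement 1.** *Let G(z) ≥ (u, v). There is a division y such that*

*(i) y = z, or G(y) exceeds (u, v) in both coordinates;*

*(ii) G_A(y) − u = G_B(y) − v, or one participant holds all the divisible items.*

*If u − v is an integer, then y has integer weight.*

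**Proof.** Call G_A − u and G_B − v the surpluses. If z satisfies (ii), take y = z. Otherwise, let the participant with the larger surplus hand over divisible goods continuously, until the surpluses meet or he has no such goods left. The smaller surplus was nonnegative and has strictly increased, which gives (i). If u − v is an integer, the weight is an integer by (4) in the first case of (ii). In the second case it is an integer because y is a Boolean vector. ∎

## 3. Algorithm

### 3.1. Constructing the table

**Statement 2.** *In O(NH) operations one can find, for all attainable integer weights k, a division zᵏ that maximizes both gains among the divisions of weight k and splits at most one item.*

**Proof.** Order the divisible items by nonincreasing aᵢ/cᵢ. For real t ∈ [0, S], let A take them in this order until weight t is reached. Call the result the *standard share* x(t), and let f(t) be its value to A. (If L = 0, there is only f(0) = 0.)

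The standard share splits at most one item, and no share x of the divisible items with weight t is better for A. Indeed, if ρ is the ratio aᵢ/cᵢ of the item where A stops, then

$$\sum_{i\le L}a_i\,(x_i(t)-x_i)=\sum_{i\le L}(a_i-\rho c_i)(x_i(t)-x_i)\ge0,$$

since every term of the second sum is nonnegative.

Let F(k, p) be the largest gain of A at integer weight k when A uses only items 1, …, p, or −∞ if this is impossible. Then F(k, L) is f(k) for 0 ≤ k ≤ S and −∞ otherwise, and

$$F(k,p)=\max\{F(k,p-1),\;F(k-c_p,p-1)+a_p\}\qquad(L<p\le N). \tag{5}$$

Compute these values for 0 ≤ k ≤ 2H, and trace back from each finite F(k, N) to obtain zᵏ. By (4), zᵏ also maximizes G_B. Since L ≤ H, the sorting fits within the bound. ∎

Denote the table of all the zᵏ by T. Applying Statement 1 and then passing to the entry of the same weight gives

**Statement 3.** *If u − v is an integer and G(z) ≥ (u, v), then some y ∈ T has G(y) ≥ (u, v). If G(z) ≠ (u, v), then also G(y) ≠ (u, v).*

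### 3.2. Selecting the fair divisions

<u>Step 1.</u> Construct T. If it has an entry of weight H, output that entry as equitably fair. Otherwise no equitable division exists.

<u>Step 2.</u> Let P consist of the proportional entries of T that no other entry dominates. If P is empty, no proportional division exists; stop.

<u>Step 3.</u> Output a member of P with the largest min{G_A, G_B} as profitably fair.

<u>Step 4.</u> Take a member q of P with the least gap. If uniformly fair divisions exist, q is one of them.

Steps 2–4 need O(H) operations. By (4), an entry is dominated by a heavier one exactly when the latter has G_B at least as large, and by a lighter one exactly when the latter has G_A at least as large. Two passes with running maxima therefore find P.

**Statement 4.** *The assertions in Steps 1–4 are true, and every member of P is efficient.*

**Proof.** 1. The entry of weight H, if present, is the best equitable division. If z is equitable with common gain g, then its complement 1 − z is equitable with common gain H − g. So the best equitable division is proportional. This justifies Step 1.

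2. If some division dominates an entry zᵏ, then so does an entry of T, by Statement 3 with (u, v) = G(zᵏ). Thus the members of P are efficient.

3. Let z be proportional, with smaller gain m. By Statement 3, some entry has gains at least (m, m). It can be chosen undominated in T, and it then belongs to P. This justifies Steps 2 and 3.

4. Let z be uniformly fair. It suffices to show that its weight k is an integer. Indeed, efficiency then gives G(zᵏ) = G(z), so zᵏ ∈ P and the gap of q is at most that of z.

Suppose k is not an integer. Then z splits an item and has unequal gains, say G_A(z) > G_B(z). Pass a small fraction ε of that item to B, and choose an efficient division y_ε whose gains are at least those of the result. We have G_B(y_ε) > G_B(z), so G_A(y_ε) < G_A(z) because z is efficient.

As ε → 0, every limit point of G(y_ε) is at least G(z) and, by compactness, is attained by a division. Since z is efficient, G(y_ε) → G(z). Hence for small ε

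$$G_B(z)<G_B(y_\varepsilon)<G_A(y_\varepsilon)<G_A(z).$$

So y_ε is efficient and proportional and has a smaller gap than z, a contradiction. ∎

### 3.3. Checking existence of a uniformly fair division

All three divisions have now been found whenever they exist. It remains to detect the case overlooked in [2], in which P is nonempty but the least gap is not attained. Let δ be the gap of q, and put

$$\alpha=\max_{T}\,\min\{G_A,\;G_B-\delta\},\qquad \beta=\max_{T}\,\min\{G_A-\delta,\;G_B\}.$$

Since δ is an integer, Statement 3 shows that these are also the maxima over all divisions.

**Statement 5.** *Let P be nonempty. A uniformly fair division exists if and only if no proportional division satisfies*

$$G_A>\alpha,\qquad G_B>\beta,\qquad |G_A-G_B|<\delta. \tag{6}$$

*This can be checked in O(NH) operations.*

**Proof.** By Statement 4, no uniformly fair division exists exactly when some efficient proportional division has gap less than δ. Such a division has G_B > β: otherwise G_A < β + δ, and the entry attaining β dominates it. Symmetrically it has G_A > α, so it satisfies (6).

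Conversely, let a proportional z satisfy (6), and take an efficient y with G(y) ≥ G(z). Since G_B(y) > β, the maximality of β gives G_A(y) − δ ≤ β < G_B(y). Symmetrically G_B(y) − δ < G_A(y). Thus y is efficient and proportional, with gap less than δ.

For the check, run (5) with the divisible items omitted. This gives A's best set of indivisible items of each attainable weight. In a proportional solution of (6), replace the indivisible part by the best set of the same weight, and the divisible part by the standard share of the same weight. By (4), both gains rise by the same nonnegative amount, so the result is still a proportional solution.

It is therefore enough to try at most 2H + 1 sets and, for each, the L items at which the standard share may stop (just the sets if L = 0). Each trial is a fixed number of linear inequalities in one unknown, the fraction taken of that item. ∎

Statements 2, 4 and 5 prove part (b) of the theorem.

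## 4. Existence conditions

**Proof of part (a).** If A's set of indivisible items is σ, the possible weights fill the interval [c·σ, c·σ + S]. This interval contains H exactly when (1) holds, which proves the first assertion.

Apply Statement 1 to a proportional division, with u = v = H/2. The result is proportional, and either it is equitable or one participant holds only a set σ of indivisible items. In the first case (1) is solvable. In the second, proportionality is precisely (2) if that participant is A, and (3) if it is B.

Conversely, under (2) or (3), giving exactly σ to A or to B respectively is proportional. Under (1) there is an equitable division, and either it or its complement is proportional. ∎

Steps 1 and 2 decide both existence questions in O(NH) operations.

**Remark.** The theorem extends to nonnegative integer values with H > 0. Discard the items worth zero to both participants. Part (a) then holds as before, since it needs only G(y) ≥ (u, v) from Statement 1(i), and Step 1 is unchanged. For profitable and uniform fairness, declare indivisible every item worth zero to one participant. No efficient division splits such an item, so the efficient divisions, and with them these two notions, stay the same.

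## 5. Example

**Example 1 (continuation).** In a proportional division A must hold item 2. Otherwise A reaches 5 only by taking both remaining items, which leaves B with 3. Let x be A's share of item 1. According as item 3 goes to B or to A, the proportional divisions have gains

$$(5+3x,\;7-6x),\quad 0\le x\le \tfrac13,\qquad\text{or}\qquad(7+3x,\;6-6x),\quad 0\le x\le\tfrac16.$$

The divisions of the second family are efficient and have gap at least 1. Those of the first are efficient exactly when x < 1/6, since from that point on (7, 6) dominates them. Their gaps 2 − 9x approach 1/2 without reaching it. Hence **there is no uniformly fair division**.

The algorithm of [2] takes its candidates only from the ends of those broken lines that miss the diagonal. Here it returns the gains (7, 6) as uniformly fair, although x = 1/7 in the first family is efficient and proportional with gap 5/7.

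In the algorithm of Section 3, the members of P have gains

$$(5,\,7),\quad(16/3,\,19/3),\quad(7,\,6),\quad(22/3,\,16/3).$$

Step 1 gives (17/3, 17/3) and Step 3 gives (7, 6). Further, δ = 1, α = 16/3 and β = 6. The division with x = 1/7 has gains (38/7, 43/7) and satisfies (6), so the absence of a uniformly fair division is detected.

## 6. Conclusion

One transfer argument does most of the work. Applied at (H/2, H/2), it gives the criterion for proportionality. Applied at (m, m), it places a maximin division in the table. Applied at the gains of an entry, it shows that efficiency can be checked inside the table. The reduction rests on identity (4), which is specific to two participants; larger groups are not treated here.
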